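# Sharp punishment thresholds for the emergence and persistence of trust on lattices with a large interaction range

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the well-mixed $N$-player trust game with punishing investors, punishment can preserve trust, but a minority of punishers always disappears. We place this game on the lattice $\mathbb Z^d$, $d\ge2$. Groups are sampled from symmetric convex regions of size $L$, and players imitate nearest neighbors of their own role by the Fermi rule. Our theorems hold at every fixed positive selection intensity when $L$ is large. For fixed $N$ and round regions, we determine the critical punishment intensity exactly. Above it, one punishing investor and one trustworthy trustee convert the whole lattice with positive probability. For large groups, $N=\lfloor L^\nu\rfloor$ with $0<\nu<d$, there are two sharp thresholds of order $1/\ln N$, one for the emergence of trust and one for its persistence. They agree asymptotically for round regions, whereas for polytopes their ratio tends to $\max\{1,\nu\}$. Between them, trustworthy and untrustworthy populations both repel every finite invasion, and both persist under rare mutation. When each Moore or von Neumann neighborhood forms one group, the emergence threshold is asymptotically $d$ times an intensity that already suffices for persistence.

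## 1. Introduction

Exchange between strangers requires one party to take a risk and the other to refrain from exploiting it. The trust game [1] and its $N$-player version [2] ask how such behavior can evolve.

Sun, Liu, Chen and Szolnoki [3] studied a hierarchical population, in which investors and trustees keep their roles and learn only from their own kind. A punishing investor divides one budget among the untrustworthy trustees of a group, and another among the investors who do not punish. They showed that this can make full trust locally stable under the replicator equation. However, the state with no punishers and no trustworthy trustees is stable for all parameter values. Their model therefore leaves open how trust arises, and they proposed structured populations as a direction for further work.

Trust in structured populations has mostly been studied by simulation or approximation. For example, Kumar *et al.* [4] and Lim and Masuda [5] simulated trust games on networks, and Wang [6] analyzed regular graphs under weak selection. Recently, Zhang *et al.* [7] examined rewards in a spatial trust game. On the rigorous side, the theory of voter model perturbations [8,9] treats lattice games with small selection coefficients. Beyond weak selection, comparison with voter-type models gives sufficient conditions for a strategy to win in two-strategy pairwise games [10,11]. None of these results determines the critical punishment in the present game.

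Here we determine it for the stochastic imitation process itself, at any fixed positive selection intensity, when the interaction range is large. For fixed group size and round interaction regions, the lattice selects one of the three equilibria that can be stable in [3], apart from boundary parameter values. For large groups, the division of a fixed budget has a further consequence. The fine on an offender at the boundary of a cluster is a harmonic sum, and the length of this sum depends on the direction of the boundary. Creating trust can then require more punishment than keeping it, by a factor that we compute.

Several ideas come from earlier work. Selection between equilibria through the incentives at a boundary is familiar from best-response models [12,13]. Coexistence of phases through direction-dependent boundary motion goes back to Toom's rule [14,15]. Our proofs adapt the backward paths used for the biased voter model [16] and the construction of surfaces in Lipschitz percolation [17].

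Section 2 defines the model, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2. Model

Each site of $\mathbb Z^d$, $d\ge2$, hosts $a\ge1$ investors and $b\ge1$ trustees, so the fraction of investors is $\alpha=a/(a+b)$. An investor is punishing ($P$) or normal ($M$). A trustee is trustworthy ($T$) or untrustworthy ($U$). We call the two strategies of a role *rivals*.

The game is that of [3], with unit stake and group size $N\ge3$. The stakes are divided evenly among the trustees. A trustworthy trustee returns $R_T$ times its share and keeps the same amount. An untrustworthy trustee returns nothing and keeps $(1+r)R_T$ times its share. Here $R_T>1$ and $0<r<1$. Each punisher spends $\lambda>0$ on fining the $U$ players of the group, if there are any, and another $\lambda$ on fining the $M$ players, if there are any. Each budget is split evenly among its targets.

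Let $p$ be the frequency of $P$ among investors and $q$ the frequency of $T$ among trustees. Put $\theta=1-\alpha^{N-1}$ and

$$
\begin{aligned}
\Gamma(p)&=\theta-(1-\alpha+\alpha p)^{N-1}+(\alpha p)^{N-1}, &\chi(p)&=\frac{p\,\Gamma(p)}{1-p},\\
\Delta(q)&=1-(\alpha+(1-\alpha)q)^{N-1}, &\psi(q)&=\frac{\Delta(q)}{1-q}.
\end{aligned}\tag{1}
$$

All four functions are polynomials. The expected payoffs in Eqs. (6)–(9) of [3] become

$$
\begin{aligned}
f_P&=(R_Tq-1)\theta-\lambda[\Gamma(p)+\Delta(q)], & f_T&=\tfrac ab R_T\theta,\\
f_M&=(R_Tq-1)\theta-\lambda\chi(p), & f_U&=f_T+\tfrac ab[rR_T\theta-\lambda p\,\psi(q)].
\end{aligned}\tag{2}
$$

In particular,

$$f_P-f_M=\lambda\Big[\frac{(2p-1)\Gamma(p)}{1-p}-\Delta(q)\Big],$$

which is negative for $p<1/2$. Thus a minority of punishers dies out in the well-mixed population, however large $\lambda$ is.

To make the interaction local, fix a convex body $K=-K$ inside the unit ball. For an integer $L$, let $K_L=LK\cap\mathbb Z^d$ and $n=|K_L|$. We call the sets $z+K_L$, $z\in\mathbb Z^d$, *markets*. Groups are sampled within markets. Accordingly, a player's payoff $\pi$ is the average of (2), evaluated at the market frequencies, over the $n$ markets containing that player.

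At rate one, each player $v$ picks a model $v'$ uniformly among the players of the same role on adjacent sites. It copies the model with probability

$$\frac1{1+\exp[\beta(\pi_v-\pi_{v'})]},\tag{3}$$

where $\beta>0$ is the selection intensity. At rate $\mu\ge0$, each player also mutates, choosing one of its two strategies uniformly at random.

## 3. Results

Fix $d,a,b,r,R_T,\beta,K$ and $\varepsilon\in(0,1/2)$. Throughout we assume $\mu\le L^{-C_d}$, where $C_d$ is a sufficiently large constant depending only on $d$.

Let $S$ be a set of strategies with at most one per role, such as $P+T$ or $U$ alone. We say that $S$ *fills* a set of sites if no rival of a strategy in $S$ is present there.

We say that $S$ **resists** if the following two statements hold.

- **(R1)** For $\mu=0$, if there are initially finitely many rivals, they die out in finite time almost surely.
- **(R2)** If there are initially no rivals, then for every site $x$ and time $t$, $S$ fills $x$ at time $t$ with probability at least $1-\varepsilon$.

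We say that $S$ **wins** if it resists and the following two statements also hold.

- **(W1)** For $\mu=0$, start from any configuration containing at least one player of each strategy in $S$. With positive probability, $S$ eventually fills a ball about the origin whose radius grows linearly in time. The probability is one if the initial strategies are independent, with constant positive densities of the strategies in $S$.
- **(W2)** For $\mu>0$, every initial configuration and every site $x$, we have $\liminf_{t\to\infty}\mathbb P(S\text{ fills }x\text{ at time }t)\ge1-\varepsilon$.

When $S=U$, these statements place no condition on the investors.

### 3.1. Phase diagram for a fixed group size

Integrating (1) gives

$$H=\int_0^1\psi=\sum_{k=1}^{N-1}\frac{1-\alpha^k}{k},$$

$$J=\int_0^1(\chi-\Gamma)=\sum_{k=1}^{N-1}\frac{\theta-(1-\alpha)^k}{k}-2\theta+\frac{2[1-\alpha^N-(1-\alpha)^N]}{\alpha N}.$$

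We have $J=0$ for $N=3$ and $J>0$ for $N\ge4$ (see Appendix B.1). Since $J\sim\ln N$ at fixed $\alpha$, we have $J>\theta$ for all large $N$.

Let $Z$ be one coordinate of a uniform point in the unit ball, and let $F$ be its distribution function. For $\delta\in[-2,2]$ define

$$G_I(\delta)=J-\mathbb E\,\Delta(F(Z-\delta)),\qquad G_T(\delta)=\mathbb E[F(Z+\delta)\,\psi(F(Z))].\tag{4}$$

These functions describe the incentives of investors and trustees when a flat boundary of punishers lies $\delta L$ ahead of a flat boundary of trustworthy trustees. Both are continuous. The first decreases strictly from $J$ to $J-\theta$, and the second increases strictly from $0$ to $H$.

Let $\delta^*=2$ if $J\ge\theta$, and let $\delta^*$ be the zero of $G_I$ otherwise. Put

$$\lambda_c=\frac{rR_T\theta}{G_T(\delta^*)}.$$

This value is finite exactly when $N\ge4$. When $J\ge\theta$, it equals

$$\lambda_c=\frac{rR_T(1-\alpha^{N-1})}{\sum_{k=1}^{N-1}(1-\alpha^k)/k}.\tag{5}$$

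**Theorem 1.** *Fix $N$ and $\lambda$. Suppose that $K$ is the unit ball, or that $J>\theta$ and $K$ is arbitrary. For all sufficiently large $L$:*

*Case (1): If $\lambda>\lambda_c$, then $P+T$ wins.*

*Case (2): If $\lambda<\lambda_c$ and $J>\theta$, then $P+U$ wins.*

*Case (3): If $\lambda<\lambda_c$ and $J<\theta$, then $M+U$ wins.*

See Appendices B.1 and C for the proof.

In the well-mixed model, the attraction domain of $P+T$ never exceeds half of the square of initial frequencies. On the lattice, with independent initial strategies, it is the whole open square in Case (1). In Cases (2) and (3) it contains no point of the open square. The threshold does not depend on $\beta$.

For example, take $N=20$ and $\alpha=1/2$, so that $J\approx1.05>\theta$. The replicator equation has three stable equilibria when $\lambda/(rR_T)$ lies between about $0.105$ and $1$ [3]. The lattice switches from $P+U$ to $P+T$ at $\lambda/(rR_T)\approx0.350$.

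### 3.2. Impacts of group size and market shape

For a unit vector $u$, let the *depth* of $\zeta\in LK$ be $\zeta\cdot u-\min_{z\in LK}z\cdot u$. Let $V_u(s)$ be the volume of the cap formed by the points of depth at most $s$. Define

$$\omega(u)=\min\Big\{\ln N,\ \ln\frac{\operatorname{vol}(LK)}{V_u(1)}\Big\},\qquad
\lambda_+=\frac{rR_T}{\min_u\omega(u)},\qquad
\lambda_-=\frac{rR_T}{\max_u\omega(u)}.\tag{6}$$

**Theorem 2.** *Fix $0<\nu<d$, and let $N=\lfloor L^\nu\rfloor$. For all sufficiently large $L$ and all $\lambda>0$:*

*Case (1): If $\lambda\ge(1+\varepsilon)\lambda_+$, then $P+T$ wins.*

*Case (2): If $\lambda\le(1-\varepsilon)\lambda_+$, then $U$ resists.*

*Case (3): If $\lambda\ge(1+\varepsilon)\lambda_-$, then $P+T$ resists.*

*Case (4): If $\lambda\le(1-\varepsilon)\lambda_-$, then $U$ wins.*

*As $L\to\infty$, the thresholds have the following limits in units of $rR_T/\ln N$.*

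| Shape $K$ | Persistence, $\lambda_-$ | Emergence, $\lambda_+$ |
|---|---|---|
| ball | $\max\{1,\frac{2\nu}{d+1}\}$ | $\max\{1,\frac{2\nu}{d+1}\}$ |
| polytope | $1$ | $\max\{1,\nu\}$ |

*To leading order, among all symmetric convex bodies, balls minimize $\lambda_+$ and maximize $\lambda_-$. Polytopes maximize $\lambda_+$ and minimize $\lambda_-$.*

See Appendices B.2–B.5 and C for the proof.

Cases (1) and (2) identify $\lambda_+$ as the threshold for emergence. Below it, a finite cluster of trustworthy trustees dies out even if every investor punishes. Cases (3) and (4) identify $\lambda_-$ as the threshold for persistence. Below it, a single untrustworthy trustee can destroy full trust, although the replicator equation makes full trust stable already at intensities of order $1/N$.

If $(1+\varepsilon)\lambda_-\le\lambda\le(1-\varepsilon)\lambda_+$, then both $P+T$ and $U$ resist. Taking subsequential limits of time averages in (R2) gives two stationary distributions, even for $\mu>0$. The frequency of $T$ is at least $1-\varepsilon$ in one and at most $\varepsilon$ in the other.

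The mechanism is as follows. An offender on a flat boundary belongs to $n$ markets, and the $i$th of these contains about $i$ offending sites. The average fine is therefore proportional to $\sum_i1/i$. If the boundary is parallel to a face of the market, a whole layer of about $L^{d-1}$ sites shares the fine. The beginning of the sum is then lost, and only about $\ln L$ remains. A finite cluster must advance in every direction to grow, whereas an advance from two opposite directions is enough to remove it.

Lattice simulations commonly take a whole neighborhood as one group. Our method also covers this convention.

**Theorem 3.** *Let $K_L$ be a Moore or von Neumann neighborhood. Let each market form one group of all its $N=(a+b)n$ residents, and let payoffs be averaged over groups. For all sufficiently large $L$, Cases (1)–(3) of Theorem 2 hold with*

$$\lambda_-=\frac{rR_T}{\ln N},\qquad \lambda_+=\frac{d\,rR_T}{\ln N}.$$

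See Appendix B.5 for the proof.

## 4. Conclusion

We have shown that local imitation allows punishing investors to create trust from a single pair of mutants, provided that the interaction range is large and the punishment exceeds an explicit threshold. For large groups, this threshold tends to zero. It can nevertheless exceed the threshold for persistence by a constant factor, and between the two thresholds the long-run level of trust depends on the initial state.

Our analysis has several limitations. We give no useful bound on how large $L$ must be, so the results do not cover the five-player groups often used in simulations. We do not treat the critical values themselves. For the variant in Theorem 3, we have not proved Case (4). Its emergence threshold is sharp, but its persistence condition is only shown to be sufficient.

## Appendix A. Fronts and lineages

Put $\tau=\lceil(\ln L)^2\rceil$ and $\Lambda=L^2$, and write $B(x,R)$ for a Euclidean ball. We always take $L$ large. Constants $c,C>0$ depend only on the fixed parameters. All estimates are uniform in the direction $u$. For Theorems 2 and 3, they are also uniform in $\lambda$.

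### A.1. Graphical construction

Give each player a Poisson clock of rate one. Each ring carries a random model and a uniform number $\xi\in[0,1]$. Copying occurs when $\xi$ is smaller than (3). Mutations use separate clocks. The rates are bounded and have finite range, so these data define the process.

A *lineage* runs backward in time. At each ring of its current player, it either stays or moves to the model. Without mutation, every strategy is inherited along a lineage.

A site is *slow* during an interval of length $\tau$ if every lineage starting there makes fewer than $10\tau$ moves within the interval. The expected number of lineages from a given player with exactly $j$ moves is $\tau^j/j!$. Hence a site fails to be slow with probability at most $(a+b)(\mathrm e/10)^{10\tau}$.

A *front* is a set $S$ as in Section 3, with an offset $\delta_X\in[-3,3]$ for each $X\in S$.

**Definition.** A front *advances in direction $u$* if, for each $X\in S$ and each site $x$, there is an event with these properties:

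1. It depends only on the rings in $B(x,\Lambda)$ during $[0,\tau]$.
2. Its probability is at least $1-\exp[-(\ln L)^{3/2}]$.
3. On this event, $X$ fills $x$ at time $\tau$ whenever no mutation occurs in $B(x,\Lambda)$ during $[0,\tau]$ and each $Y\in S$ initially fills

$$\{y\in B(x,\Lambda):(y-x)\cdot u\le(\delta_Y-\delta_X)L-1\}.\tag{A.1}$$

The theorems follow by combining Appendix B with the next statement, which is proved in Appendix C.

**Proposition.** *If a front advances in two opposite directions, then $S$ resists. If it advances in every direction, then $S$ wins.*

To verify that a front advances, we take $x=0$ and call $y\cdot u$ the *height* of $y$. We always include in the event that all sites of $B(0,\Lambda/2)$ are slow. The assumptions in property 3 then imply that, throughout $[0,\tau]$, each $Y\in S$ fills

$$\{y\in B(0,\Lambda/2):y\cdot u\le(\delta_Y-\delta_X)L-11\tau\}.\tag{A.2}$$

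### A.2. Guides

Fix a constant $\gamma>0$. A site is *$X$-safe* at a given time if each $X$ player there earns at least $\gamma$ more than each rival on an adjacent site. Put $\sigma=(1+\mathrm e^{-\beta\gamma})^{-1}-\frac12$, and choose a lattice unit vector $\mathbf e$ with $\mathbf e\cdot u\ge d^{-1/2}$.

A *guide* is a lineage that moves exactly when $\xi<\frac12$, or when $\xi<\frac12+\sigma$ and the model lies in direction $-\mathbf e$.

Suppose that a guide is at an $X$-safe site just before every ring on it, and that it meets no mutation. If its earliest player uses $X$, then so does its latest player. Indeed, where the guide moves, $\xi<\frac12+\sigma$, so a rival copies the $X$ model. Where it stays, $\xi\ge\frac12$, so the $X$ player does not copy a rival.

Let $D_s$ be the change in height of a guide after backward time $s$. This is a compound Poisson process whose jump rate and jump sizes are at most one. Its mean is at most $-\sigma s/(2d^{3/2})$. Thus $\exp[c(D_s+\kappa s)]$ is a supermartingale for sufficiently small constants $c,\kappa>0$, and

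$$\mathbb P\Big(\sup_{s\ge0}(D_s+\kappa s)>t\Big)\le \mathrm e^{-ct}\qquad(t>0).\tag{A.3}$$

We put $h=1/(3\sqrt d)$ and take $\kappa\le h/2$.

**Lemma 1.** *If (A.2) forces every site of $B(0,10\tau)$ to be $X$-safe, then the event required for $X$ exists.*

*Proof.* Follow the guides of the players at the origin from time $\tau$ to time $0$. They stay in $B(0,10\tau)$ because the origin is slow. By (A.3), except with probability $C\mathrm e^{-c\tau}$, they all end at height at most $-1$. By (A.1), $X$ initially fills these sites. ∎

## Appendix B. Advance of fronts in different parameter regions

Write $\langle\cdot\rangle_y$ for the average over the markets containing $y$. Adjacent sites $y,y'$ share all but a fraction $O(1/L)$ of their markets. Hence (2) gives

$$
\begin{aligned}
\pi_P(y)-\pi_M(y')&=\lambda\big[\langle\chi\rangle_{y'}-\langle\Gamma+\Delta\rangle_y\big]+O(1/L),\\
\pi_T(y)-\pi_U(y')&=\tfrac ab\big[\lambda\langle p\psi\rangle_{y'}-rR_T\theta\big].
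\end{aligned}\tag{B.1}
$$

The functions $\Gamma$ and $\Delta$ are nonincreasing and take values in $[0,\theta]$. Moreover,

$$\psi(q)=(1-\alpha)\sum_{k=0}^{N-2}(\alpha+(1-\alpha)q)^k,\qquad
\frac{\Gamma(p)}{1-p}=\sum_{k=0}^{N-2}\big[\alpha(1-\alpha+\alpha p)^k-\alpha^{N-1}p^k\big].$$

For $k\ge1$, the $k$th term of the last sum has derivative at least $kp^{k-1}(\alpha^{k+1}-\alpha^{N-1})\ge0$. Thus $\chi$ and $\psi$ are nondecreasing. We also have

$$\psi(q)\le\min\{N,\ 1/(1-q)\}.\tag{B.2}$$

### B.1. For fixed $N$

The function $\Gamma(p)/(1-p)$ is constant for $N=3$ and strictly increasing for $N\ge4$. Since $J$ is its integral against $2p-1$, we obtain the stated sign of $J$.

Assume (A.2), and consider a site within distance $11\tau$ of the origin. Its markets have centers $-L\zeta+o(L)$, where $\zeta\in K_L/L$ is asymptotically uniform in $K$. Put $Z=\zeta\cdot u$, and let $F$ be the limiting distribution function of $Z$. In the market indexed by $\zeta$, the frequency of $Y\in S$ is at least

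$$F(Z+\delta_Y-\delta_X)-o(1).$$

We insert these bounds in (B.1) and use monotonicity and uniform continuity. In the limit, $Z$ is symmetric and $F(Z)$ is uniform on $[0,1]$.

*Case (1).* Choose $\delta$ with $G_I(\delta)>0$ and $\lambda G_T(\delta)>rR_T\theta$. If $J>\theta$, take $\delta=2$, for which (4) equals $J-\theta$ and $H$ for every $K$ and $u$. Otherwise $K$ is the ball, and we take $\delta$ slightly below $\delta^*$.

Use $S=P+T$ with $\delta_P=\delta$ and $\delta_T=0$. For $X=P$, the frequencies satisfy $p\ge F(Z)-o(1)$ and $q\ge F(Z-\delta)-o(1)$. The advantage of $P$ is therefore at least $\lambda G_I(\delta)-o(1)$. For $X=T$, we have $p\ge F(Z+\delta)-o(1)$ and $q\ge F(Z)-o(1)$. The advantage of $T$ is at least $\frac ab[\lambda G_T(\delta)-rR_T\theta]-o(1)$.

*Case (2).* Use $S=P+U$ with zero offsets. Since $\Delta\le\theta$, the advantage of $P$ is at least $\lambda(J-\theta)-o(1)$. Since $p\le1$ and $q\le F(-Z)+o(1)$, the advantage of $U$ is at least $\frac ab(rR_T\theta-\lambda H)-o(1)$.

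*Case (3).* Choose $\delta$ slightly above $\delta^*$, so that $G_I(\delta)<0$ and $\lambda G_T(\delta)<rR_T\theta$. Use $S=M+U$ with $\delta_M=-\delta$ and $\delta_U=0$. The four frequency bounds of Case (1) now hold as upper bounds, with $-Z$ in place of $Z$. The advantages of $M$ and $U$ are therefore at least $-\lambda G_I(\delta)-o(1)$ and $\frac ab[rR_T\theta-\lambda G_T(\delta)]-o(1)$.

In each case, both advantages exceed a constant $\gamma>0$. By Lemma 1, the front advances in every direction. The Proposition gives Theorem 1. ∎

### B.2. Counting sites in caps

Now let $N=\lfloor L^\nu\rfloor$. List the points of $K_L$ as $\zeta_1,\dots,\zeta_n$, with depths $s_1\le\dots\le s_n$. Let $n(s)$ be the number of these points with depth at most $s$, and put $n_1=n(\tau^2)$.

**Lemma 2.** *There is a constant $s_*\ge1$ such that:*

1. *$n(s_i\pm30\tau)=(1+o(1))\,i$, uniformly for $i>n_1$;*
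2. *$n_1\le C\tau^{2d}\,n(s_*)$;*
3. *$\omega(u)\ge c\ln L$, and $\ln\big(n/\max\{n_1,n/N\}\big)=\omega(u)+O(\ln\tau)$.*

*Proof.* Contracting $LK$ toward a point of depth zero gives

$$V_u(s)\le V_u(ts)\le t^dV_u(s)\qquad(t\ge1).$$

The same contraction shows that, for $s\le3L$, the cap of depth $s$ contains a ball of radius $cs$.

For $s$ at least a large constant $s_*$, consider the unit cubes centered at the lattice points of this cap. Their union lies between two dilates of the cap about the center of that ball, with ratios $1\pm C/s$. Hence $n(s)=(1+O(1/s))V_u(s)$ for $s_*\le s\le3L$.

For $i>n_1$, we have $s_i>\tau^2$ and $n(s_i-30\tau)<i\le n(s_i+30\tau)$. The ratio of the two outer quantities is $1+O(1/\tau)$, which proves the first statement. The same estimates give the second statement, and also $\ln n_1=\ln V_u(1)+O(\ln\tau)$. Together with $V_u(1)\le CL^{d-1}$, this proves the third. ∎

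### B.3. For $\lambda\omega(u)\ge(1+\varepsilon)rR_T$

We show that $P+T$, with $\delta_P=3$ and $\delta_T=0$, advances in direction $u$.

Assume (A.2), and consider a rival of $X$ at a site $y\in B(0,11\tau)$. Every rival of $X$ in its markets has height at least $y\cdot u-22\tau$. The market centered at $y+\zeta_i$ consists of the sites $y+\zeta_i-\zeta$ with $\zeta\in K_L$. Its rival frequency is therefore at most $n(s_i+22\tau)/n$, which is $(1+o(1))i/n$ for $i>n_1$.

By (1), both $m\chi(1-m)$ and $m\psi(1-m)$ tend to one, uniformly for $\tau/(2N)\le m\le2/\tau$. Consider only the indices with

$$\max\{n_1,\ n\tau/N\}<i<n/\tau.$$

By monotonicity, the relevant function, $\chi$ or $\psi$, is at least $(1-o(1))n/i$ in market $i$. Summing over these indices and using Lemma 2 shows that its average is at least $(1-o(1))\omega(u)$.

For $X=P$, Eq. (B.1) now gives an advantage of at least

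$$\lambda[(1-o(1))\omega(u)-2]-O(1/L)\ge rR_T/2.$$

For $X=T$, condition (A.2) gives $p=1$ in all these markets. The advantage is then at least $\frac a{2b}\varepsilon rR_T$. Lemma 1 applies in both cases. ∎

### B.4. For $\lambda\omega(u)\le(1-\varepsilon)rR_T$

We show that $U$ advances in direction $u$, whatever the investors do.

Lemma 1 is not sufficient here, because a $U$ player far ahead of the others may pay a very large fine. Instead, we show that safe $U$ players keep producing copies just ahead of themselves. These copies need not be safe, but they share the fine and so protect the players behind them.

Take $\gamma=\frac a{2b}\varepsilon rR_T$. For $k=0,\dots,\tau-1$, put

$$\ell_k=-2+\kappa k,\qquad B_k=B(0,3L(\tau-k)).$$

On a suitable event, we prove the following by induction on $k$.

**Claim $k$.** *Throughout $[k,k+1]$, every site of $B_k$ with height at most $\ell_k$ is $U$-safe.*

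**Step 1: the event.** Fix one trustee $v_y$ at each site $y$. Call $y$ *$k$-certified* if the clock of $v_y$ does not ring in $[k,k+1]$ and, when $k\ge1$, the following also hold:

- The clock of $v_y$ rings exactly once in $[k-1,k]$, with $\xi<\frac12$ and with a model $v'$ at $y-\mathbf e$.
- The clock of $v'$ does not ring in $[k-1,k]$.
- The guide from $v'$ at time $k-1$ back to time $0$ makes fewer than $10\tau$ moves and satisfies $D_s+\kappa s\le h$ throughout.

By (A.3) and the independence of disjoint time intervals, this has probability at least $2c_0$ for a constant $c_0>0$. It depends only on rings within distance $10\tau+1$ of $y$. For fixed $k$, sites congruent modulo $30\tau$ in every coordinate are therefore certified independently.

We use the following case of [18, Theorem 2.1]. If $m$ random variables with values in $[0,1]$ can be split into $Q$ classes of independent variables, then their sum falls at least $t$ below its mean with probability at most $\exp[-2t^2/(Qm)]$.

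Put $m_0=(30\tau)^d\tau$. A given set of $m\ge m_0$ sites then contains at least $c_0m$ $k$-certified sites, except with probability at most $\exp(-2c_0^2\tau)$. We require this for every $k<\tau$ and every set

$$\mathcal C(y,i)=\{y-\zeta_i+\zeta_j:\ s_j\le s_i+h\},\qquad y\in B_0,\quad n(s_i+h)\ge m_0.$$

We also require that the guides of the trustees at the origin, started at time $\tau$, satisfy $D_s+\kappa s\le\kappa\tau-3$ for $0\le s\le\tau$.

There are polynomially many conditions, and each fails with probability at most $C\mathrm e^{-c\tau}$. The event thus has the required probability.

**Step 2: certified sites contain $U$ players.** Assume the claims before Claim $k$. Let $y$ be a $k$-certified site within distance $2L$ of $B_k$, with height at most $\ell_k+h$. We show that $v_y$ plays $U$ throughout $[k,k+1]$.

For $k=0$, this follows from (A.1). For $k\ge1$, the model $v'$ has height at most $\ell_k-2h$. At time $k-1-s$, its guide has height at most

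$$\ell_k-h-\kappa s\le-2+\kappa(k-2-s)\le\ell_{\lfloor k-1-s\rfloor}.$$

The guide also stays in $B_{k-1}$. It therefore visits only safe sites and ends in the region initially filled by $U$. Hence $v'$ plays $U$ during $[k-1,k]$. Its site is safe by Claim $k-1$, so $v_y$ plays $U$ after its ring.

**Step 3: the fine.** Let $y\in B_k$ have height at most $\ell_k$, and consider the market $y-\zeta_i+K_L$ during $[k,k+1]$. Its frequency of $U$ has two lower bounds:

- It is at least $n(s_i-12\tau)/n$, by (A.2) and $\ell_k\le\tau$.
- It is at least $c_0\,n(s_i+h)/(bn)$ whenever $n(s_i+h)\ge m_0$, by Steps 1 and 2.

Since $n(s_i+h)\ge i$, the second bound is unavailable for fewer than $m_0$ indices. By (B.2) and Lemma 2,

$$\langle\psi\rangle_y\le\frac{m_0N}{n}+\frac b{c_0}\sum_{i\le n_1}\frac1{n(s_i+h)}+(1+o(1))\sum_{i>n_1}\min\Big\{\frac Nn,\frac1i\Big\}.\tag{B.3}$$

The first term is $o(1)$ because $\nu<d$.

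In the first sum, group the indices with $s_i\le s_*$ into depth intervals of length $h$. Each interval contributes at most one, because every denominator in it counts all points of that interval. The other indices contribute at most $\sum_{n(s_*)<i\le n_1}1/i=O(\ln\tau)$.

The last sum is at most $2+\ln(n/\max\{n_1,n/N\})$.

Lemma 2 now gives $\langle\psi\rangle_y\le(1+o(1))\omega(u)$. Since $p\le1$ and $\theta\to1$, Eq. (B.1) shows that $y$ is $U$-safe. This proves Claim $k$.

**Step 4: the origin.** At time $t$, the guides from the origin have height at most $\kappa t-3$, and they lie in $B(0,10\tau)$. By the claims, they visit only safe sites. They end in the region initially filled by $U$, so $U$ fills the origin at time $\tau$. ∎

### B.5. Proofs of Theorems 2 and 3

Since $K=-K$, we have $\omega(u)=\omega(-u)$.

In Case (1), Appendix B.3 applies in every direction. In Case (3), it applies in two opposite directions maximizing $\omega$. In Case (4), Appendix B.4 applies in every direction. In Case (2), it applies in two opposite directions minimizing $\omega$. The Proposition gives all four conclusions.

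For every $K$, we have $c\le V_u(1)\le CL^{d-1}$. For a polytope, the upper order is attained at a facet normal, and the lower order at a fixed direction exposing a vertex. For a ball, $V_u(1)$ has order $L^{(d-1)/2}$. Substitution in (6) gives the table and the extremality of polytopes.

For general $K$, take a point where the largest centered inscribed ball touches the boundary of $K$. The cap of $K$ at this point contains the cap of the ball, so $V_u(1)\ge cL^{(d-1)/2}$ in that direction. Similarly, the smallest centered circumscribed ball gives a direction with $V_u(1)\le CL^{(d-1)/2}$. This proves the extremality of balls and completes Theorem 2.

In the setting of Theorem 3, the exact group payoffs are (2) with

$$\theta=1,\quad\Gamma=\mathbf 1_{\{p<1\}},\quad\Delta=\mathbf 1_{\{q<1\}},\quad\chi=\frac p{1-p},\quad\psi=\frac1{1-q}.$$

The last two functions are evaluated only in groups containing the player who is fined. These are the formulas (1) with $N=\infty$.

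With this substitution, Appendices B.2 and B.3 remain valid, with $\omega(u)=\ln[\operatorname{vol}(LK)/V_u(1)]$. The minimum of $\omega$ is $\ln L+O(1)$, and its maximum is $d\ln L+O(1)$.

Appendix B.4 uses a finite value of $N$ only for the first term of (B.3). If $u$ is normal to a facet of a Moore or von Neumann neighborhood, the lowest lattice layer contains at least $cL^{d-1}\ge m_0$ points. That term is then absent. Hence Appendix B.4 applies in directions $\pm u$, where $\omega(u)=\ln L+O(1)$.

The actual group size satisfies $\ln N=d\ln L+O(1)$. Applying these results with $\varepsilon/2$ proves Cases (1)–(3). ∎

## Appendix C. Proof of the Proposition

On an infinite lattice, the local events fail in infinitely many places. We construct moving bands that avoid all these failures.

### C.1. Avoiding failures

Let $\mathcal U$ consist of the two given directions or, if the front advances in every direction, of a symmetric $1/(10\Lambda)$-net of the unit sphere. We may assume $|\mathcal U|\le C\Lambda^{d-1}$.

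Call $[k\tau,(k+1)\tau]$ *step $k$*. A point $(x,k)$ is a *fault* if, during step $k$, any of the following occurs:

- One of the time-shifted events for $x$, with $X\in S$ and $u\in\mathcal U$, fails.
- The site $x$ is not slow.
- A mutation occurs in $B(x,\Lambda)$.

Tile $\mathbb Z^d\times\mathbb Z_{\ge0}$ with cubes of side $3\Lambda$, and call a cube *bad* if it contains a fault. Each cube is bad with probability at most

$$\varpi=C\Lambda^{2d+1}\big(\exp[-(\ln L)^{3/2}]+\mu\tau\big).$$

Cubes whose indices have the same parities are independent. Thus any $j$ distinct cubes are all bad with probability at most $\varpi^{j/2^{d+1}}$.

Let $\mathcal B$ be the set of centers of bad cubes, and put $\eta=1/(100\Lambda)$. For $z_0\in\mathbb R^{d+1}$, define

$$W(z_0)=\sup\Big\{2\Lambda^2j-\eta\sum_{i=1}^j|z_i-z_{i-1}|\Big\},\tag{C.1}$$

where the supremum is over $j\ge0$ and chains of distinct points $z_1,\dots,z_j\in\mathcal B$.

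Sum $\exp(\text{value of the chain}/\Lambda^2)$ over all nonempty chains. The expectation of this sum is at most

$$\sum_{j\ge1}\big(C\Lambda^{3(d+1)}\varpi^{1/2^{d+1}}\big)^j.$$

If $C_d$ is large enough, this is at most $\varepsilon$ for large $L$. Hence $W$ is almost surely finite and $\eta$-Lipschitz, and

$$\mathbb P(W(z)=0)\ge1-\varepsilon\qquad\text{for every }z.\tag{C.2}$$

**Lemma 3.** *Whenever $W$ is finite, every function $g:\mathbb R^{d+1}\to\mathbb R$ admits an $\eta$-Lipschitz function $w$ with $0\le w\le W$ and $|g+w|\ge\Lambda^2$ on $\mathcal B$.*

*Proof.* Start with $w_0=0$ and $\mathcal A_{-1}=\emptyset$. Define

$$\mathcal A_j=\{z\in\mathcal B:g(z)+w_j(z)>-\Lambda^2\},$$

$$w_{j+1}(y)=\max\Big\{0,\ \sup_{z\in\mathcal A_j}\big(\Lambda^2-g(z)-\eta|y-z|\big)\Big\}.$$

Both sequences increase. We claim that $w_j$ is at most the supremum (C.1) restricted to chains in $\mathcal A_{j-1}$.

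If $z$ first appears in $\mathcal A_i$, then $\Lambda^2-g(z)<2\Lambda^2+w_i(z)$. The chains bounding $w_i(z)$ do not contain $z$, so we may place $z$ at their beginning. This proves the claim by induction.

Thus $w=\lim_jw_j$ is $\eta$-Lipschitz and at most $W$. If $z\in\mathcal B$ satisfies $g(z)+w(z)>-\Lambda^2$, then $z$ lies in some $\mathcal A_j$. By construction, $g(z)+w(z)\ge\Lambda^2$. ∎

### C.2. Moving bands

Let $\varphi(y)=y\cdot u$ with $u\in\mathcal U$. If the front advances in every direction, we also allow $\varphi(y)=|y-x_0|$. Let $\rho$ be a $\frac14$-Lipschitz function. Apply Lemma 3 to $g(y,k)=\varphi(y)-\rho(k)$, and put $f=g+w$.

The function $f$ is $2$-Lipschitz, and cubes have diameter $O(\Lambda)$. Therefore no point with $|f|\le4\Lambda$ is a fault.

The *band* of $X$ at step $k$ is

$$\{y:|f(y,k)|\le2\Lambda+\delta_XL\}.$$

**Lemma 4.** *Suppose that each $X\in S$ fills its band at time zero. In the spherical case, suppose also that the bands at all steps considered stay at distance at least $\Lambda^3/2$ from $x_0$. Then:*

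1. *Each $X\in S$ fills its band at the start of every such step.*
2. *If $\mu=0$, a rival at $y$ during step $k$ descends from an initial rival at a site $y_0$ such that $f(y,k)f(y_0,0)>0$.*

*Proof.* We prove the first statement by induction. Let $x$ lie in the band of $X$ at step $k+1$. Then $(x,k)$ is not a fault. Choose $u\in\mathcal U$ within $1/(10\Lambda)$ of $\nabla\varphi(x)$. For $y\in B(x,\Lambda)$,

$$|f(y,k)-f(x,k+1)-(y-x)\cdot u|\le\tfrac14+\tfrac1{10}+\eta(\Lambda+1)+\tfrac2\Lambda<1.$$

The four terms come from $\rho$, the net, $w$ and the curvature of $\varphi$.

Suppose that $f(x,k+1)\ge0$. Every $y$ in the set (A.1) then satisfies

$$-\Lambda-1\le f(y,k)\le2\Lambda+\delta_YL.$$

It thus lies in the band of $Y$ at step $k$. Since the front advances, $X$ fills $x$ at time $(k+1)\tau$. If $f(x,k+1)<0$, the same argument applies to $-f$ and $-u$.

For the second statement, follow the lineage along which the rival strategy was inherited. At the start of step $k$, it lies outside the band, so $|f(\cdot,k)|>\Lambda$ there. During the step, it cannot reach a site with $|f(\cdot,k)|\le2$. Such a site is slow, and $10\tau$ moves change $f$ by at most $20\tau$.

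Each move changes $f$ by at most $2$, and passing from $k$ to $k+1$ changes it by less than $1$. Hence the sign of $f$ never changes along the lineage. ∎

We also use the following consequence. If $f(x,k)=0$, then the bands contain $B(x,10\tau)$ and $(x,k)$ is not a fault. Under the assumptions of Lemma 4, therefore,

$$f(x,k)=0\quad\Longrightarrow\quad S\text{ fills }x\text{ throughout step }k.\tag{C.3}$$

### C.3. For two opposite directions

To prove (R1), suppose that all initial rivals lie in $B(0,D)$. Construct $f_\pm$ from

$$\varphi_\pm(y)=\pm y\cdot u,\qquad\rho(k)=k/4-D-4\Lambda.$$

Every initial rival has $f_\pm\ge4\Lambda$, so the initial bands are filled. By Lemma 4, a rival at $y$ at time $k\tau$ satisfies $f_+(y,k)+f_-(y,k)>0$. It follows that

$$k/2<2D+8\Lambda+2W(0,0)+2\eta(|y|+k).\tag{C.4}$$

Each player is chosen as a model at total rate one. The lineage count of Appendix A.1 therefore also applies forward in time. By the Borel–Cantelli lemma, almost surely all rivals at time $k\tau$ satisfy $|y|\le D+10\tau k$ for large $k$. Since $2\eta(10\tau+1)<1/2$, inequality (C.4) is eventually impossible. The rivals thus die out.

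To prove (R2), fix $x$ and a time in step $k$. Take $\varphi(y)=y\cdot u$ and $\rho\equiv x\cdot u$. If $W(x,k)=0$, then $f(x,k)=0$. Now (C.2) and (C.3) give the claim.

### C.4. For all directions

Put $R=\Lambda^3$. Call $x_0$ a *seed* if $S$ initially fills $B(x_0,2R)$ and $W(x_0,0)=0$. For a seed,

$$W(y,k)\le\eta(|y-x_0|+k).\tag{C.5}$$

To prove (W1), take $\varphi(y)=|y-x_0|$ and $\rho(k)=R+k/4$. By (C.5), the bands stay at distance at least $R/2$ from $x_0$. Every initial rival has $f>R$, so the initial bands are filled. By Lemma 4, no rival enters $\{f(\cdot,k)\le0\}$ during step $k$. This set contains $B(x_0,k/5)$ by (C.5). A seed therefore gives linear growth.

Suppose that at least one player of each strategy in $S$ is present. Payoffs are bounded, so copying probabilities are bounded away from zero. By prescribing finitely many rings and forbidding all others on a finite connected set, we see that $S$ fills $B(0,2R)$ at time one with positive probability. Restart the construction at that time. The later clocks are independent of this event, so (C.2) gives a seed with positive probability.

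For independent initial strategies with positive densities, the origin is a seed with positive probability. The initial strategies and clocks are jointly ergodic under translations by $3\Lambda\mathbb Z^d$. Hence a seed exists almost surely. This proves (W1).

To prove (W2), fix $x$ and again restart at time one. With positive probability, the last clock event before time one of every relevant player in $B(x_0,2R)$ is a mutation to the strategy in $S$. This event does not depend on the initial configuration or on later clocks. By ergodicity, there is almost surely a seed $x_0$ with $|x-x_0|\ge R$.

Suppose that $k\ge4|x-x_0|$ and $W(x,k)=0$. Take $\varphi(y)=|y-x_0|$ and

$$\rho(j)=\min\{R+j/4,\ |x-x_0|+(k-j)/4\}.$$

Then $\rho(0)=R$, so the initial bands are filled. For $0\le j\le k$, we have both (C.5) and

$$W(y,j)\le\eta(|y-x_0|+|x-x_0|+k-j).$$

Use the first bound where the first term defines $\rho(j)$, and the second bound elsewhere. In either case, the bands stay at distance at least $R/2$ from $x_0$.

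Since $f(x,k)=0$, statement (C.3) shows that $S$ fills $x$ throughout step $k$. By (C.2), our two assumptions on $k$ hold with probability at least $1-\varepsilon-o(1)$ as $k\to\infty$. This proves (W2) and the Proposition. ∎
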